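\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\KL}[2]{D_{\rm KL}(#1\,\|\,#2)}
\newcommand{\GC}{\mathrm{GCorr}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\kp}{\kappa_{\rm par}}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{On the Convergence of Coordinate Ascent Variational Inference under a Signed Correlation Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate ascent variational inference (CAVI) is the usual way to compute a mean-field approximation to an intractable distribution. Bhattacharya, Pati and Yang proved that parallel CAVI with $d$ blocks contracts when a generalized correlation between the blocks is below $2/\sqrt{d-1}$. In this paper, we replace their hypothesis by the condition $\rho<1$, where $\rho$ is a signed correlation. The new condition is strictly weaker, carries no factor depending on $d$, and involves neither log-concavity nor smoothness. For targets with pairwise interactions, randomized CAVI contracts an explicit Lyapunov function with the exact constant $1-2(1-\rho)/\{(2-\rho)d\}$. For these targets the condition is also necessary up to a factor two in the interaction strength. Exponential convergence extends to interactions of any order, and to a lazy parallel algorithm, provided the generalized correlation is finite. We also sharpen the contraction theorem for the full parallel update and supply a converse. Finally, we show that sequential CAVI has a uniform rate only below a correlation threshold of order $1/\log d$. As an illustration, we obtain the exact threshold for global convergence in ferromagnetic Potts models on regular graphs.
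\end{abstract}

\section{Introduction}
Variational inference approximates an intractable distribution by the closest member of a tractable family \cite{BKM,WJ}. In the mean-field version this family consists of product distributions over $d$ blocks of variables. The approximation is commonly computed by coordinate ascent variational inference (CAVI), which updates the blocks in parallel, in a fixed order, or at random. The objective is generally not convex, so convergence to the optimum needs an argument.

Bhattacharya, Pati and Yang \cite{BPY} gave a general one. They introduced a generalized correlation $\GC$ and proved that two-block parallel CAVI contracts the symmetrized Kullback--Leibler (KL) divergence by the factor $\GC^2/4$. Their extension to $d$ blocks needs $\GC_d<2/\sqrt{d-1}$. They asked whether a step size can relax this requirement, and how the three updating schemes compare when $d>2$.

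Later work has taken two main routes. For log-concave targets, rates are known for the sequential scheme \cite{AL} and for uniform and non-uniform random scans \cite{LZ,Power}. Without log-concavity, Caprio, Corenflos and Power \cite{CCP} prove Wasserstein contraction of all three schemes when a matrix of nonnegative interaction coefficients has spectral radius below one. There are also results for particular models, such as ferromagnetic Ising models \cite{Koehler} and sparse regression \cite{Pati}. The criteria of \cite{BPY} and \cite{CCP} both bound the \emph{size} of the interaction, and both force the parallel algorithm to converge. They therefore say nothing about any scheme once the parallel algorithm is unstable, which already happens for weakly repulsive interactions among many blocks.

In this article, we show that a \emph{signed} bound is enough. The key is an identity. Add the reverse divergence $\KL{q^\star}{q}$ from the optimum $q^\star$ to the variational objective. Then a CAVI update of one block changes this sum by exactly the same amount as resetting that block to its optimal value (Lemma~\ref{lem:reset}). This leads to a signed generalized correlation $\rho\le\sqrt{d-1}\,\GC_d/2$. Our main results, Theorems~\ref{thm:rand} and~\ref{thm:lazy}, give global exponential convergence of the randomized and lazy parallel algorithms when $\rho<1$, with $\GC_d$ only required to be finite. One consequence is that randomized CAVI converges in $O(d\log(1/\epsilon))$ updates for \emph{every} pairwise target whose optimum stays optimal when the interaction is multiplied by a fixed $\beta>2$. The constant $2$ cannot be lowered (Corollary~\ref{cor:static}). Theorem~\ref{thm:par} strengthens the original result for the full parallel update, in both hypothesis and rate, already for two blocks. Theorem~\ref{thm:seq} shows that the sequential algorithm can be arbitrarily slow on targets for which the other two schemes are fast.

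Section~\ref{sec:background} fixes the setting, Section~\ref{sec:main} states the convergence results, and Section~\ref{sec:examples} applies them. The main proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} describes what remains open. Proofs for the applications are in the appendix.

\section{Preliminary Background}\label{sec:background}
\subsection{Notation}
We write $[d]=\{1,\dots,d\}$, with $d\ge2$, and identify distributions with their densities. We use $\|\cdot\|$ for the Euclidean norm, and $\|A\|_2$ and $\lambda_{\max}(A)$ for the operator norm and the largest eigenvalue of a Hermitian matrix. Two classical inequalities are needed. The first is the variational inequality \cite[Corollary 4.15]{BLM}
\begin{equation}\label{eq:DV}
\E_p[f]\le \KL{p}{q}+\log\E_q[e^f].
\end{equation}
The second is Markov's inequality \cite[Section 5.1]{BE}: a real polynomial $P$ of degree at most $n$ satisfies
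\begin{equation}\label{eq:markov}
\max_{[0,1]}|P'|\le 2n^2\max_{[0,1]}|P|.
\end{equation}

\subsection{Mean-field variational inference and CAVI algorithm}
Let $\pi$ be a target on $\X_1\times\dots\times\X_d$. The objective is $F(q)=\KL{q}{\pi}$, for $q=q_1\otimes\dots\otimes q_d$. With $q_{-j}=\otimes_{k\ne j}q_k$, the minimizer of $F$ over the $j$th block is
\[
T_jq\propto\exp\Big(\int q_{-j}\log\pi\Big).
\]
The \emph{parallel} algorithm iterates $Tq=\otimes_jT_jq$. One step of the \emph{randomized} algorithm replaces $q_j$ by $T_jq$ for an independent uniform index $j$. One step of the \emph{sequential} algorithm does so for $j=1,\dots,d$ in turn.

Throughout, $q^\star$ is a fixed point of $T$ with $F(q^\star)<\infty$ and with the same null sets as $\pi$. The case to keep in mind is a global minimizer of $F$. Write
\[
\pi\propto q^\star e^{V},\qquad \int q^\star V=0,\qquad V_j^q(x_j)=\int q_{-j}V .
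\]
We call $V$ the \emph{interaction}. Then $T_jq\propto q_j^\star\exp(V_j^q)$, and the fixed point equation says that $V_j^{q^\star}=0$ for all $j$. Distance to $q^\star$ is measured by
\[
J_j(q_j)=\KL{q_j}{q_j^\star}+\KL{q_j^\star}{q_j},\qquad J(q)=\sum_jJ_j(q_j).
\]
In the notation of \cite{BPY}, $J(q)=2D_{\rm KL,1/2}(q\,\|\,q^\star)$. As in their Remark~2, we work in any families $\Q_j$ that contain the iterates, and put $\Q=\{\otimes_jq_j:q_j\in\Q_j\}$. The following is assumed throughout.

\medskip\noindent
{\bf Assumption A.} $\{q^\star\}\subsetneq\Q$, and every $q\in\Q$ satisfies $J(q)<\infty$, $V\in L^1(q)$ and $Tq\in\Q$.
\medskip

This only ensures that the quantities below are defined. For bounded $V$, one can take all densities with $J_j<\infty$. In conjugate models, one takes the usual exponential families.

The target has \emph{order} $r\in\{2,\dots,d\}$ if $V$ is a finite sum of functions of at most $r$ blocks, each integrable under all $q\in\Q$. Every target has order $d$. Targets of order $2$ are called \emph{pairwise}, and they include all two-block targets.

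We call the families \emph{convex} if for $u_j,p_j\in\Q_j$ and $s\in[0,1]$ there is a designated $[u_j,p_j]_s\in\Q_j$ such that
\begin{equation}\label{eq:convex}
\begin{aligned}
J_j([u_j,p_j]_s)&\le(1-s)J_j(u_j)+sJ_j(p_j),\\
\int_{\X_j}[u_j,p_j]_s\,V&=(1-s)\int_{\X_j}u_jV+s\int_{\X_j}p_jV\quad\text{a.e.}
\end{aligned}
\end{equation}
We then write $[u,p]_s=\otimes_j[u_j,p_j]_s$. Families closed under mixtures are convex, with $[u_j,p_j]_s=(1-s)u_j+sp_j$, because the KL divergence is convex in each argument. Convexity of the families does not imply convexity of $F$.

\section{Convergence analysis: any number of blocks}\label{sec:main}
We first introduce the Lyapunov function and the signed correlation. We then treat the parallel, randomized, lazy and sequential updates in turn.

\subsection{Preliminaries}
For $p,q\in\Q$, define
\[
\Delta(q)=\int qV,\qquad
\Delta_j(p_j,q_{-j})=\int(p_j-q_j^\star)\otimes(q_{-j}-q_{-j}^\star)\,V,\qquad
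S(p,q)=\sum_j\Delta_j(p_j,q_{-j}).
\]
Functions of a single block do not contribute to $\Delta_j$, so this is the interaction term of \cite{BPY}. The following lemma is essentially theirs. They state the last relation as an inequality.

\begin{lemma}\label{lem:basic}
For $p,q\in\Q$ and $j\in[d]$,
\begin{align}
F(q)-F(q^\star)&=\KL{q}{q^\star}-\Delta(q),\label{eq:gap}\\
\Delta_j(p_j,q_{-j})&=\int(p_j-q_j^\star)V_j^q=\Delta(p_j\otimes q_{-j})-\Delta(q_j^\star\otimes q_{-j}),\label{eq:diff}\\
J_j(T_jq)&=\Delta_j(T_jq,q_{-j}).\label{eq:foc}
\end{align}
\end{lemma}

Our Lyapunov function is
\begin{equation}\label{eq:L}
L(q)=F(q)-F(q^\star)+\KL{q^\star}{q}=J(q)-\Delta(q).
\end{equation}
Adding a distance to the objective gap is a familiar device for randomized coordinate methods in convex optimization, with Euclidean \cite{LX} or Bregman distances \cite{HR,Gao}. For CAVI it gives an exact formula, with no convexity.

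\begin{lemma}[Reset identity]\label{lem:reset}
For $q\in\Q$ and $j\in[d]$,
\[
L(T_jq\otimes q_{-j})=L(q_j^\star\otimes q_{-j})=L(q)-J_j(q_j)+\Delta_j(q_j,q_{-j}).
\]
\end{lemma}

The $d$ possible decrements of $L$ thus add up to
\[
G(q)=J(q)-S(q,q).
\]
This motivates the \emph{signed generalized correlation} $\rho$, and its unsigned counterpart $\Gamma$:
\begin{equation}\label{eq:rho}
\rho=\sup_{q\in\Q\setminus\{q^\star\}}\frac{S(q,q)}{J(q)},\qquad
\Gamma=\sup_{p,q\in\Q\setminus\{q^\star\}}\frac{|S(p,q)|}{\sqrt{J(p)J(q)}}.
\end{equation}
They are related as a largest eigenvalue is to an operator norm. Since $G(q)$ is the derivative of $F$ at $q$ in the direction $(q_j-q_j^\star)_j$, the bound $G\ge(1-\rho)J$ is an entropic analogue of the restricted secant inequality \cite{ZY}.

For comparison, we recall the quantity $\GC_d$ of \cite{BPY}, which equals $\GC$ when $d=2$. Let $D_\alpha(p\,\|\,q)=\alpha\KL{p}{q}+(1-\alpha)\KL{q}{p}$. Let $\gamma_{j,\alpha}$ be the least constant such that, on $\Q$,
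\begin{equation}\label{eq:gcorr}
|\Delta_j(p_j,q_{-j})|\le\gamma_{j,\alpha}\sqrt{D_a(p_j\,\|\,q_j^\star)\,D_{1-a}(q_{-j}\,\|\,q_{-j}^\star)}\quad\text{for }a\in\{\alpha,1-\alpha\}.
\end{equation}
Then $\GC_d=\max_j\inf_{\alpha\in[0,1]}\gamma_{j,\alpha}$.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[(i)] $0\le\rho\le\Gamma\le\frac12\sqrt{d-1}\,\GC_d$. For $d=2$, $\Gamma=\GC/2$.
\item[(ii)] If the target is pairwise, then $S(q,q)=2\Delta(q)$ and $L\ge(1-\rho/2)J$.
\item[(iii)] One always has $L\le(1+\sqrt d\,\Gamma)J$. For convex families, $(1-\rho)J\le L\le(1+\Gamma)J$.
\end{enumerate}
\end{lemma}

In particular, the hypothesis $\GC_d<2/\sqrt{d-1}$ implies $\rho<1$.

\subsection{Global convergence}
We start with the full parallel update. By \eqref{eq:foc}, the only pairs $(p,q)$ that matter are those with $\Delta_j(p_j,q_{-j})\ge J_j(p_j)$. Accordingly, let
\[
\kp=\sup\Big\{\frac{S(p,q)}{J(q)}:\ p,q\in\Q,\ q\ne q^\star,\ \Delta_j(p_j,q_{-j})\ge J_j(p_j)\text{ for all }j\Big\}.
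\]

\begin{theorem}[Parallel CAVI]\label{thm:par}
\begin{enumerate}
\item[(i)] From any $q^{(0)}\in\Q$, the parallel iterates satisfy $J(q^{(t+1)})\le\kp J(q^{(t)})$.
\item[(ii)] $\kp\le\Gamma^2\le(d-1)\GC_d^2/4$. If $d=2$ and $\rho<1$, then
\[
\kp\le\min\Big\{\frac{\GC^2}{4},\ \frac{\rho}{2-\rho}\Big\}<1.
\]
\item[(iii)] Conversely, let $\widetilde T_jq\propto q_j^\star\exp(2V_j^q)$ be the update for the doubled interaction. If it is well defined and $J(\widetilde Tq)\le cJ(q)$ on $\Q$, then $\kp\le c$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) contain Theorems~1 and~6 of \cite{BPY}, and refine the argument given there. A constant of the form $\rho/(2-\rho)$ also appears in their Corollary~1, under an unsigned bound by forward divergences. Part (iii) shows that $\kp<1$ characterizes contraction up to a factor two in the interaction. We now come to the first main result, which also covers targets for which the parallel algorithm diverges.

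\begin{theorem}[Randomized CAVI]\label{thm:rand}
Suppose $\rho<1$. Suppose also that $q^\star$ minimizes $F$ over $\Q$, or that the target is pairwise, or that the families are convex. Then $L>0$ on $\Q\setminus\{q^\star\}$, and with
\[
\kappa=1-\inf_{q\in\Q\setminus\{q^\star\}}G(q)/L(q)
\]
the following hold for the randomized algorithm started at any $q^{(0)}\in\Q$.
\begin{enumerate}
\item[(i)] $\sum_{t\ge0}\E J(q^{(t)})\le dL(q^{(0)})/(1-\rho)$, so $J(q^{(t)})\to0$ almost surely. Moreover, $q^\star$ is the unique fixed point and the unique minimizer of $F$ in $\Q$.
\item[(ii)] For all $t\ge0$,
\[
\E\big[L(q^{(t+1)})\mid q^{(t)}\big]\le\Big(1-\frac{1-\kappa}{d}\Big)L(q^{(t)}),
\]
and no smaller constant is valid for all initializations.
\item[(iii)] If the target is pairwise, then $\kappa=\rho/(2-\rho)$. For any target, $1-\kappa\ge(1-\rho)/(1+\sqrt d\,\Gamma)$. For convex families, $1-\kappa\ge(1-\rho)/(1+\Gamma)$.
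\end{enumerate}
\end{theorem}

For a pairwise target with $\rho<1$, we therefore have
\begin{equation}\label{eq:headline}
\max\Big\{\E F(q^{(t)})-F(q^\star),\ \tfrac12\E J(q^{(t)})\Big\}\le\Big(1-\frac{2(1-\rho)}{(2-\rho)d}\Big)^tL(q^{(0)}),
\end{equation}
even if $\GC_d=\infty$. The next result shows that little room is left for weakening the hypothesis.

\begin{corollary}[Optimality implies fast convergence]\label{cor:static}
Let the target be pairwise, and suppose that
\begin{equation}\label{eq:static}
\beta\Delta(q)\le\KL{q}{q^\star}\quad\text{for all }q\in\Q.
\end{equation}
If $\beta>2$, then $\rho\le2/\beta$, and Theorem~\ref{thm:rand} holds with $\kappa\le1/(\beta-1)$. For every $\beta\in(0,2)$ and $d\ge2$, there is a pairwise target on a finite space that satisfies \eqref{eq:static} and has a second fixed point.
\end{corollary}

\begin{remark}
By \eqref{eq:gap}, condition \eqref{eq:static} says that $q^\star$ is a mean-field optimum of the target proportional to $q^\star e^{\beta V}$. The case $\beta=1$ is necessary for a descent algorithm to reach the value $F(q^\star)$ from every initialization. So whenever randomized CAVI converges globally for a pairwise interaction $V$, the condition $\rho<1$ holds for $cV$ for every $c\in(0,1/2)$.
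\end{remark}

\begin{remark}[Local convergence]
Suppose $q^\star$ minimizes $F$, and $G\ge(1-\kappa_0)L$ only on $\{L\le r_0\}$, with $\kappa_0\in[0,1)$. Let $\sigma$ be the exit time from this set, and $\vartheta=1-(1-\kappa_0)/d$. By Lemma~\ref{lem:reset}, $\vartheta^{-(t\wedge\sigma)}L(q^{(t\wedge\sigma)})$ is a nonnegative supermartingale. Hence $\mathbb P(\sigma<\infty)\le L(q^{(0)})/r_0$ and $\E[L(q^{(t)});\,\sigma>t]\le\vartheta^tL(q^{(0)})$.
\end{remark}

\subsection{Lazy updates}
The signed condition also suffices for a deterministic parallel algorithm. For convex families and a step size $\eta\in(0,1]$, consider
\begin{equation}\label{eq:mix}
u^{(t+1)}=[u^{(t)},Tu^{(t)}]_\eta .
\end{equation}
The lazy update proposed in \cite{BPY} uses a geometric average instead:
\begin{equation}\label{eq:geo}
q_j^{(t+1)}\propto\big(q_j^{(t)}\big)^{1-\eta}\big(T_jq^{(t)}\big)^{\eta},\qquad j\in[d].
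\end{equation}
Both kinds of damping have been studied as descent methods for discrete random fields \cite{Baque,LA}. The next theorem gives a rate of convergence to the global optimum.

\begin{theorem}[Lazy parallel CAVI]\label{thm:lazy}
Suppose the families are convex, the target has order $r$, $\rho<1$ and $0<\Gamma<\infty$. Let $\kappa<1$ be as in Theorem~\ref{thm:rand}, and let
\[
0<\eta\le\min\Big\{1,\ \frac{1-\rho}{6(r-1)^2\Gamma}\Big\}.
\]
Then, from any $u^{(0)}\in\Q$, the iterates \eqref{eq:mix} satisfy
\[
L(u^{(t)})\le\frac43\Big(1-\frac{\eta(1-\kappa)}2\Big)^tL(u^{(0)}).
\]
If the target is pairwise and $q^{(0)}=Tu^{(0)}$, then the iterates \eqref{eq:geo} satisfy $J(q^{(t)})\le2\Gamma^2L(u^{(t)})$.
\end{theorem}

The size of the interaction thus affects only the step size, and not whether convergence can be achieved. For pairwise targets, $O\{(1+\Gamma)(1-\rho)^{-2}\log(1/\epsilon)\}$ parallel steps reduce $L$ by a factor $\epsilon$, with no further dependence on $d$.

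\subsection{Sequential updates}
The sequential algorithm decreases $F$ at every update, and it can be stable where the parallel algorithm is not \cite{Pati}. One might therefore expect an analogue of \eqref{eq:headline}. There is none, even under the stronger hypothesis $\Gamma<1$.

\begin{theorem}[Sequential CAVI]\label{thm:seq}
\begin{enumerate}
\item[(i)] Let the target be pairwise, and let $\ell=\lceil\log_2d\rceil$. If $\Gamma\le1/(\ell+1)$, then the sequential iterates satisfy
\[
J(q^{(t+1)})\le\Big(\frac{\ell\,\Gamma}{1-\Gamma/2}\Big)^2J(q^{(t)}),
\]
and the constant is less than one.
\item[(ii)] Let $d>4e^9$. For every sufficiently small $\epsilon>0$, there are a pairwise target and exponential families $\Q_j$ with $\Gamma\le9/\log(d/4)$, such that the sequential iterates satisfy
\begin{equation}\label{eq:slow}
\sup_{q^{(0)}\in\Q\setminus\{q^\star\}}\frac{J(q^{(t)})}{J(q^{(0)})}\ge e^{-2\epsilon t}\quad\text{for all }t\ge0.
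\end{equation}
\item[(iii)] For $d=3$, the same holds with the bounds $\rho\le0.9$ and $\Gamma\le1.8$.
\end{enumerate}
\end{theorem}

So a bound on $\Gamma$ gives a uniform sequential rate only up to a threshold of order $1/\log d$. On the targets in (ii), each parallel step multiplies $J$ by at most $81/\log^2(d/4)$. On those in (iii), each randomized update multiplies $\E L$ by at most $31/33$. Neither bound depends on $\epsilon$. For comparison, on convex quadratics cyclic coordinate descent can lose a polynomial factor in $d$ \cite{SY}, whereas the loss here is unbounded for fixed $d$. The construction is in the spirit of Powell's cycling example \cite{Powell}. The logarithm comes from triangular truncation \cite{KP}, as in the analysis of Gauss--Seidel iterations \cite{Oswald}.

\section{Applications}\label{sec:examples}
Several examples share one structure. Suppose $V=\sum_{j<k}z_j'A_{jk}z_k$, where $z_j=z_j(x_j)$ is a statistic with mean zero under $q_j^\star$, and $A$ is a symmetric block matrix with zero diagonal blocks. Put $m_j(q)=\E_{q_j}[z_j]$. Then $S(p,q)=m(p)'A\,m(q)$, and therefore
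\begin{equation}\label{eq:bilinear}
J_j(q_j)\ge\|m_j(q)\|^2\ \text{ on each }\Q_j\quad\Longrightarrow\quad\rho\le\lambda_{\max}(A),\quad\Gamma\le\|A\|_2 .
\end{equation}

\subsection{An example with two blocks}
{\bf Target with Gaussian conditionals.} For $\gamma>0$, let
\[
\pi(x_1,x_2)\propto\exp\{-(x_1^2+x_2^2+\gamma x_1^2x_2^2)/2\}.
\]
Take $\Q_j=\{N(0,1/\tau):\tau>1\}$, as in \cite{BPY}, where $\gamma=1$ is treated. The fixed point has precision $\tau_\star=(1+\sqrt{1+4\gamma})/2$.

\begin{proposition}\label{prop:cond}
We have $\GC^2/4=(\tau_\star-1)^2$ and $\kp=(\tau_\star-1)^2/(1+\gamma)<1$.
\end{proposition}

The condition $\GC<2$ holds only for $\gamma<2$. Theorem~\ref{thm:par} applies for every $\gamma$, and its constant is smaller by the factor $1+\gamma$.

\subsection{Examples with many blocks}
{\bf Gaussian target.} This case calibrates the rate. Let $\pi=N(0,Q^{-1})$, let $D$ be the block diagonal part of $Q$, and let $\lambda\in(0,1]$ be the least eigenvalue of $D^{-1}Q$. The families $\{N(m_j,Q_{jj}^{-1})\}$ are convex, by interpolating the means. Since $J=m'Dm$ and $S(q,q)=m'(D-Q)m$, we get $\rho=1-\lambda$. So Theorems~\ref{thm:rand} and~\ref{thm:lazy} cover every nonsingular Gaussian and every partition. For $Q=(1-c)I+c\,11'$ with scalar blocks and $0<c<1$, we have $\rho=c$, while \cite{BPY} needs $c<1/(d-1)$.

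Here $1-\kappa=2\lambda/(1+\lambda)$, which recovers the rate of \cite{LX} for quadratics. As in \cite{GPZ}, it is close to optimal. Indeed $\E m^{(t)}=(I-D^{-1}Q/d)^tm^{(0)}$, and $L=m'(D+Q)m/2$ is convex. Starting from an eigenvector for $\lambda$ gives $\E L(q^{(t)})\ge(1-2\lambda/d)^tL(q^{(0)})$. Hence the quantity $2(1-\rho)/(2-\rho)$ in \eqref{eq:headline} cannot be improved by more than the factor $2-\rho$, which tends to one as $\rho\to1$.

\medskip\noindent
{\bf Potts model.} Let $x_j\in[N]$ with $N\ge2$, let $W$ be symmetric with zero diagonal, and for $b>0$ let
\[
\pi(x)\propto\exp\Big\{b\sum_{j<k}W_{jk}\mathbf 1(x_j=x_k)\Big\}.
\]
Let $\Q_j$ consist of all positive probability vectors, and let $q^\star$ be uniform. Define
\[
b_N=\inf_{0<s<1}\frac1s\log\frac{1+(N-1)s}{1-s}.
\]
This is the spinodal point of the Curie--Weiss Potts model, which also governs Glauber dynamics on the complete graph \cite{Cuff}. One has $b_2=2$, $b_3\approx2.75$, and $b_N\sim\log N$.

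\begin{proposition}\label{prop:potts}
For any $W$, $\rho\le b\lambda_{\max}(W)/b_N$ and $\Gamma\le b\|W\|_2/b_N$. If $W$ has nonnegative entries and unit row sums, then $\rho=b/b_N$, and there is a second fixed point whenever $\rho>1$.
\end{proposition}

For ferromagnets on regular graphs, $\rho=1$ is therefore the exact threshold for global convergence. For general $W$, the condition benefits from cancellations. If the $W_{jk}$, $j<k$, are independent uniform signs divided by $\sqrt d$, then $\lambda_{\max}(W)\to2$, while the matrix $(|W_{jk}|)$ has spectral radius about $\sqrt d$.

The condition also reaches beyond convexity. Take all $q_j$ near $(\frac12,\frac12,0,\dots,0)$, and perturb them in the directions $v_j(1,-1,0,\dots,0)$. The second derivative of $F$ is then close to $4\|v\|^2-2b\,v'Wv$, so $F$ is not convex once $b\lambda_{\max}(W)>2$.

As a concrete case, take the complete antiferromagnet $W=I-11'$ with $N\ge3$, $2<b<b_N$ and $d>1+N/b$. The target is discrete and $F$ is not convex. The parallel algorithm is unstable at $q^\star$, since its linearization $(b/N)W$ has an eigenvalue below $-1$. So none of the criteria in \cite{BPY,AL,LZ,Power,CCP} applies. Yet $\rho\le b/b_N<1$ for every $d$.

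\medskip\noindent
{\bf Continuous pairwise models.} Let the $\X_j$ be Euclidean spaces, and let the target be pairwise, with pair terms $V_{jk}$ of class $C^2$ having bounded mixed second derivatives. Let $H(x)$ have off-diagonal blocks $\nabla_j\nabla_k'V_{jk}(x_j,x_k)$ and zero diagonal blocks. Write $W_2$ for the quadratic Wasserstein distance.

\begin{proposition}\label{prop:transport}
Suppose that $\KL{q_j}{q_j^\star}\ge\lambda_jW_2^2(q_j,q_j^\star)/2$ on $\Q_j$, with $\lambda_j>0$. If $H(x)\preceq c\,\mathrm{diag}(\lambda_1I,\dots,\lambda_dI)$ for all $x$, then $\rho\le2c$.
\end{proposition}

As in \cite{CCP}, the transport inequality is needed only at the fixed point. Their criterion uses the absolute sizes of the blocks of $H$. Ours uses only an upper bound on $H$ as a quadratic form, at the price of a factor two.

\section{Proofs of main results}\label{sec:proofs}
For $I\subseteq[d]$, let $q_I\in\Q$ agree with $q$ on the blocks in $I$ and with $q^\star$ elsewhere.

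\subsection{Proofs of Lemmas \ref{lem:basic} and \ref{lem:reset}}
Since $V=\log(\pi/q^\star)+F(q^\star)$, integration against $q$ gives \eqref{eq:gap}. Equation \eqref{eq:diff} follows from Fubini's theorem and $V_j^{q^\star}=0$. For $p_j=T_jq$, the functions $\log(p_j/q_j^\star)$ and $V_j^q$ differ by a constant. Thus
\[
J_j(p_j)=\int(p_j-q_j^\star)\log(p_j/q_j^\star)=\int(p_j-q_j^\star)V_j^q,
\]
which is \eqref{eq:foc}.

By \eqref{eq:L} and \eqref{eq:diff}, every $p_j\in\Q_j$ satisfies
\[
L(p_j\otimes q_{-j})-L(q_j^\star\otimes q_{-j})=J_j(p_j)-\Delta_j(p_j,q_{-j}).
\]
For $p_j=T_jq$ the right side vanishes by \eqref{eq:foc}. This is the first equality of Lemma~\ref{lem:reset}. Taking $p_j=q_j$ gives the second. \qed

\subsection{Proof of Lemma \ref{lem:compare}}
(i) If $q$ differs from $q^\star$ in only one block, then $S(q,q)=0$. So $\rho\ge0$, and $\rho\le\Gamma$ is clear. Average the two bounds in \eqref{eq:gcorr}, and use Cauchy--Schwarz and $D_\alpha+D_{1-\alpha}=2D_{1/2}$. Taking the infimum over $\alpha$ gives
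\[
|\Delta_j(p_j,q_{-j})|\le\frac{\GC_d}{2}\Big\{J_j(p_j)\sum_{k\ne j}J_k(q_k)\Big\}^{1/2}.
\]
Sum over $j$ and use Cauchy--Schwarz again to bound $\Gamma$. For $d=2$ we have $\Delta_1(p_1,q_2)=S(p_{\{1\}},q_{\{2\}})$, so the choice $\alpha=1/2$ shows that $\GC\le\gamma_{1,1/2}\le2\Gamma$. These three numbers are therefore equal.

(ii) Let $V_{jk}=V_{kj}$ be the term of $V$ that involves blocks $j$ and $k$, and put
\[
\Delta_{jk}(p_j,q_k)=\int(p_j-q_j^\star)\otimes(q_k-q_k^\star)V_{jk}.
\]
Expand each factor as $q_j^\star+(q_j-q_j^\star)$. The constant and linear terms of $\Delta$ vanish because $V_j^{q^\star}=0$. Hence
\begin{equation}\label{eq:pair}
\Delta(q)=\sum_{j<k}\Delta_{jk}(q_j,q_k),\qquad\Delta_j(p_j,q_{-j})=\sum_{k\ne j}\Delta_{jk}(p_j,q_k).
\end{equation}
So $S(q,q)=2\Delta(q)$, and $L=J-\Delta\ge(1-\rho/2)J$.

(iii) Telescoping with \eqref{eq:diff} gives $\Delta(q)=\sum_jS(q_{\{j\}},q_{[j-1]})$. Thus
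\[
|\Delta(q)|\le\Gamma\sum_j\sqrt{J_j(q_j)J(q)}\le\sqrt d\,\Gamma J(q).
\]
Now let the families be convex. By \eqref{eq:convex}, $[u_j,p_j]_s$ can be replaced by $(1-s)u_j+sp_j$ in any integral of $V$. For a target of order $r$, the function $g(s)=\Delta([u,p]_s)$ is therefore a polynomial of degree at most $r$. It satisfies $g(0)=\Delta(u)$, $g(1)=\Delta(p)$ and, by \eqref{eq:diff},
\begin{equation}\label{eq:gprime}
g'(s)=S(p,[u,p]_s)-S(u,[u,p]_s).
\end{equation}
Take $u=q^\star$, $p=q$ and $q^s=[q^\star,q]_s$. Then $g'(s)=S(q,q^s)=S(q^s,q^s)/s$, and $J(q^s)\le sJ(q)$. So $-\Gamma J(q)\le g'(s)\le\rho J(q)$. Integrating over $[0,1]$ gives $-\Gamma J\le\Delta\le\rho J$. \qed

\subsection{Proof of Theorem \ref{thm:par}}
Call a pair $(p,q)$ admissible if it enters the definition of $\kp$. For $q\ne q^\star$, equation \eqref{eq:foc} shows that $(Tq,q)$ is admissible and that $J(Tq)=S(Tq,q)$. This gives (i).

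An admissible pair has $J(p)\le S(p,q)$. Hence $S(p,q)\le\Gamma\sqrt{S(p,q)J(q)}$, and so $\kp\le\Gamma^2$. If $d=2$, the definition of $\rho$, applied to $p_1\otimes q_2$, gives
\[
2\Delta_1(p_1,q_2)\le\rho\{J_1(p_1)+J_2(q_2)\}\le\rho\Delta_1(p_1,q_2)+\rho J_2(q_2).
\]
Thus $\Delta_1(p_1,q_2)\le\rho J_2(q_2)/(2-\rho)$. Adding the same bound for the other block, and using Lemma~\ref{lem:compare}(i), proves (ii).

For (iii), take an admissible pair and put $f=V_j^q-\E_{q_j^\star}V_j^q$. Then $\E_{p_j}f=\Delta_j(p_j,q_{-j})$ and $\log\E_{q_j^\star}e^{2f}=\KL{q_j^\star}{\widetilde T_jq}$. By \eqref{eq:DV},
\[
2\Delta_j(p_j,q_{-j})\le\KL{p_j}{q_j^\star}+\KL{q_j^\star}{\widetilde T_jq}\le\Delta_j(p_j,q_{-j})+J_j(\widetilde T_jq).
\]
Summing over $j$ gives $S(p,q)\le J(\widetilde Tq)\le cJ(q)$. \qed

\subsection{Proof of Theorem \ref{thm:rand}}
Positivity of $L$ follows from \eqref{eq:L} if $q^\star$ is a minimizer, and from Lemma~\ref{lem:compare} in the other two cases. Each $q^{(t)}$ takes finitely many values, so all expectations are finite. Averaging Lemma~\ref{lem:reset} over $j$ gives
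\begin{equation}\label{eq:drift}
\E\big[L(q^{(t+1)})\mid q^{(t)}\big]=L(q^{(t)})-G(q^{(t)})/d.
\end{equation}
Since this is an equality, it proves both assertions of (ii).

Sum \eqref{eq:drift} over $t$, and use $L\ge0$ and $G\ge(1-\rho)J$. This gives the bound in (i), so $\sum_tJ(q^{(t)})<\infty$ almost surely. The algorithm never increases $F$, and hence
\[
F(q^{(0)})\ge F(q^{(t)})=F(q^\star)+L(q^{(t)})-\KL{q^\star}{q^{(t)}}\ge F(q^\star)-J(q^{(t)}).
\]
Letting $t\to\infty$ shows that $q^\star$ is a minimizer. A fixed point $q$ satisfies $J(q)=S(q,q)\le\rho J(q)$ by \eqref{eq:foc}, so $q=q^\star$. Every minimizer over $\Q$ is a fixed point, which completes (i).

For a pairwise target, put $x=S(q,q)/J(q)$. By Lemma~\ref{lem:compare}(ii), $1-G(q)/L(q)=x/(2-x)$. This is continuous and increasing for $x<2$, so $\kappa=\rho/(2-\rho)$. The other bounds in (iii) follow from $G\ge(1-\rho)J$ and Lemma~\ref{lem:compare}(iii). \qed

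\subsection{Proof of Corollary \ref{cor:static}}
Under \eqref{eq:static}, $S(q,q)=2\Delta(q)\le2J(q)/\beta$. This gives the first assertion.

For the second, take the Potts model with $W_{jk}=1/(d-1)$ for $j\ne k$. We have $\KL{q_j}{q_j^\star}=\sum_a\psi(q_j(a))$, where, by Taylor's formula,
\[
\psi(x)=x\log(Nx)-x+\frac1N=\Big(x-\frac1N\Big)^2\int_0^1\frac{(1-s)\,ds}{(1-s)/N+sx}.
\]
The integral decreases in $x$, so for $x\le1$ it is at least $\psi(1)\ge\log N-1$. Since $\lambda_{\max}(W)=1$,
\[
\KL{q}{q^\star}\ge(\log N-1)\sum_j\|q_j-q_j^\star\|^2,\qquad\Delta(q)\le\frac b2\sum_j\|q_j-q_j^\star\|^2 .
\]
So \eqref{eq:static} holds for $b=2(\log N-1)/\beta$. The choice $s=1-1/\log N$ shows that $b_N\le(1+o(1))\log N$. As $\beta<2$, we have $b>b_N$ for large $N$, and Proposition~\ref{prop:potts} gives a second fixed point. \qed

\subsection{Proof of Theorem \ref{thm:lazy}}
Fix $u\in\Q$, and put $p=Tu$, $u^+=[u,p]_\eta$ and $g(s)=\Delta([u,p]_s)$. By \eqref{eq:gprime} and \eqref{eq:convex}, for $s\in[0,1]$,
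\[
|g'(s)|\le\Gamma\big\{\sqrt{J(p)}+\sqrt{J(u)}\big\}\max\big\{\sqrt{J(p)},\sqrt{J(u)}\big\}\le\tfrac32\Gamma\{J(p)+J(u)\}.
\]
The polynomial $g'$ has degree at most $r-1$. With $B=\frac32(r-1)^2\Gamma$, inequality \eqref{eq:markov} gives $|g''|\le2B\{J(p)+J(u)\}$ on $[0,1]$. Also $g'(0)=J(p)-S(u,u)$ by \eqref{eq:foc}. Taylor's formula then yields
\[
\Delta(u^+)\ge\Delta(u)+\eta\{J(p)-S(u,u)\}-\eta^2B\{J(p)+J(u)\}.
\]
Consider $\widetilde L=L-\eta BJ=(1-\eta B)J-\Delta$. The step size satisfies $\eta B\le(1-\rho)/4$, so $\frac34L\le\widetilde L\le L$ by Lemma~\ref{lem:compare}(iii). Using \eqref{eq:convex},
\begin{align*}
\widetilde L(u^+)&\le(1-\eta B)\{(1-\eta)J(u)+\eta J(p)\}-\Delta(u)-\eta\{J(p)-S(u,u)\}+\eta^2B\{J(p)+J(u)\}\\
&=\widetilde L(u)-\eta\{G(u)-2\eta BJ(u)\},
\end{align*}
because the terms in $J(p)$ cancel. Now $2\eta BJ\le(1-\rho)J/2\le G/2$, and $G\ge(1-\kappa)L\ge(1-\kappa)\widetilde L$. Hence
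\[
\widetilde L(u^+)\le\{1-\eta(1-\kappa)/2\}\widetilde L(u).
\]
Iterating proves the first claim.

For a pairwise target, $V_j^q$ depends on $q$ only through $\sum_{k\ne j}\int q_kV_{jk}$ and an additive constant. So $V_j^{u^+}=(1-\eta)V_j^u+\eta V_j^p$ up to a constant. In other words,
\[
T_ju^+\propto(T_ju)^{1-\eta}(T_jp)^\eta=p_j^{1-\eta}(T_jp)^\eta.
\]
By induction, the iterates \eqref{eq:geo} are $q^{(t)}=Tu^{(t)}$. Theorem~\ref{thm:par} and Lemma~\ref{lem:compare}(ii) now give $J(q^{(t)})\le\Gamma^2J(u^{(t)})\le2\Gamma^2L(u^{(t)})$. \qed

\subsection{Proof of Theorem \ref{thm:seq}}
{\bf Part (i).} Write $q=q^{(t)}$ and $p=q^{(t+1)}$. Apply \eqref{eq:foc} to each update of the sweep, and use \eqref{eq:pair}, to get
\[
J(p)=\Delta(p)+\sum_{j<k}\Delta_{jk}(p_j,q_k).
\]
Regard $[d]$ as a subset of $[2^\ell]$. Each pair $j<k$ lies in exactly one set $I\times I'$, where $I$ and $I'$ are the left and right halves of a dyadic interval, intersected with $[d]$. That set contributes $S(p_I,q_{I'})\le\Gamma\sqrt{J(p_I)J(q_{I'})}$ to the sum. Intervals of the same length are disjoint. So, by Cauchy--Schwarz, each of the $\ell$ lengths contributes at most $\Gamma\sqrt{J(p)J(q)}$. Since $\Delta(p)\le\Gamma J(p)/2$,
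\[
(1-\Gamma/2)J(p)\le\ell\,\Gamma\sqrt{J(p)J(q)}.
\]
Finally, $\ell\,\Gamma/(1-\Gamma/2)\le\ell/(\ell+1/2)<1$.

\medskip\noindent
{\bf The targets for (ii) and (iii).} Identify $\R^2$ with $\mathbb C$, and let $\theta=\pi/3$. Take $x_j=(\xi_j,e_j)\in\R\times\{0,1,2\}$, and let $q_j^\star$ be the product of $N(0,1)$ and the uniform distribution. Put
\[
z_j=\xi_j\exp\{i\theta(e_j+j/d)\}.
\]
Thus $z_j$ lies on one of three equally spaced lines through the origin. Given $a_1,\dots,a_{d-1}$ with $a_{d-k}=\bar a_k$, and $a_0=0$, let $A$ be the Hermitian circulant matrix $A_{jk}=a_{(j-k)\bmod d}$. Set $V=\sum_{j<k}\re(\bar z_jA_{jk}z_k)$. If $\lambda_{\max}(A)<1$, then $q^\star e^V$ is integrable, and $q^\star$ is a fixed point.

Let $\Q_j$ consist of the densities $q_j^h\propto q_j^\star\exp\{\re(\bar z_jh)\}$, $h\in\mathbb C$. Let $\Pi_e$ be the orthogonal projection onto the $e$th line of block $j$. Under $q_j^h$, the label $e$ has probability $\omega_e\propto\exp(|\Pi_eh|^2/2)$, and $z_j$ has mean
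\begin{equation}\label{eq:meanmap}
m_j(h)=\sum_e\omega_e\Pi_eh .
\end{equation}
By Jensen's inequality,
\[
J_j(q_j^h)=\re\{\bar h\,m_j(h)\}=\sum_e\omega_e|\Pi_eh|^2\ge|m_j(h)|^2.
\]
The update of block $j$ is $q_j^h$ with $h=\sum_kA_{jk}m_k$, where $m_k$ is the current mean of $z_k$. So Assumption~A holds, and \eqref{eq:bilinear} gives $\rho\le\lambda_{\max}(A)$ and $\Gamma\le\|A\|_2$.

\medskip\noindent
{\bf A slow trajectory.} Put $w=\exp\{(i\theta-\epsilon)/d\}$ and $P=\sum_{k=1}^{d-1}a_kw^{-k}$. We claim that \eqref{eq:slow} holds if
\begin{equation}\label{eq:P}
\re P=1\quad\text{and}\quad|\arg P|<\theta/2 .
\end{equation}
For $n=td+j$ with $j\in[d]$, let $h_n$ be the parameter of $q_j^{(t)}$, and let $y_n=m_j(h_n)$. The sequential algorithm reads
\[
h_n=\sum_{k=1}^{d-1}a_ky_{n-k},\qquad n>d.
\]
Start from $h_n=RPw^n$ for $n\le d$, and let $R\to\infty$.

The point $w^n$ has argument $\theta(t+j/d)$, so it lies on one of the lines of block $j$. By \eqref{eq:P}, this line is strictly the closest of the three to $Pw^n$, and the projection of $Pw^n$ onto it is $w^n$. If $h_n/R\to Pw^n$, the weights in \eqref{eq:meanmap} concentrate on this line, and so $y_n/R\to w^n$. By induction, both limits hold for every $n$. Consequently $J_j(q_j^{(t)})/R^2\to|w|^{2n}$. Therefore $J(q^{(t)})/J(q^{(0)})\to|w|^{2td}=e^{-2\epsilon t}$, which proves the claim.

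\medskip\noindent
{\bf Part (iii).} Let $a_1=ce^{-i\pi/3}$ and $a_2=\bar a_1$, with $c>0$. The eigenvalues of $A$ are $c,c,-2c$, and
\[
P=c\big(e^{\epsilon/3}e^{-4\pi i/9}+e^{2\epsilon/3}e^{\pi i/9}\big).
\]
The bisector of the two summands has argument $-\pi/6$, and the second summand is the longer. So $-\pi/6<\arg P<\pi/9$. Choose $c$ so that $\re P=1$. Then \eqref{eq:P} holds, and $c\le\{\cos(4\pi/9)+\cos(\pi/9)\}^{-1}<0.9$.

\medskip\noindent
{\bf Part (ii).} Let $a_k=-i(c/d)\cot(\pi k/d)$, with $c>0$. We use the classical identity
\[
\sum_{k=1}^{d-1}\cot(\pi k/d)\sin(2\pi km/d)=d-2m,\qquad1\le m\le d-1.
\]
It shows that the eigenvalues of $A$ are $0$ and $-c(d-2m)/d$. So $\|A\|_2\le c$.

Put $s_k=1/2-k/d$. The numbers $s_k$ and $\cot(\pi k/d)$ have the same sign, and both change sign under $k\mapsto d-k$. Pairing $k$ with $d-k$ gives
\[
P=\frac cd\,e^{\epsilon/2}e^{-i\theta/2}(Y+iX),
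\]
where
\[
X=\sum_{k=1}^{d-1}\cot(\pi k/d)\sinh(\epsilon s_k)\cos(\theta s_k),\qquad
Y=\sum_{k=1}^{d-1}\cot(\pi k/d)\cosh(\epsilon s_k)\sin(\theta s_k).
\]
All summands are nonnegative, $X,Y>0$, and $X/Y\to0$ as $\epsilon\to0$. Hence $\arg P=-\theta/2+\arctan(X/Y)$ lies in $(-\theta/2,\theta/2)$ for small $\epsilon$. Choose $c$ so that $\re P=1$. Then $c\le d/\{Y\cos(\pi/6)\}$.

For $k\le d/4$, we have $\cot(\pi k/d)\ge d/(4k)$ and $\sin(\theta s_k)\ge\sin(\pi/12)$. These indices and their reflections give $Y\ge(d/2)\sin(\pi/12)\log(d/4)$. Since $\frac12\sin(\pi/12)\cos(\pi/6)>1/9$, we conclude that $c\le9/\log(d/4)<1$. \qed

\section{Discussion}\label{sec:discussion}
We have shown that the generalized correlation approach of \cite{BPY} extends to any number of blocks, once the correlation is given a sign and the Lyapunov function \eqref{eq:L} is used. The schemes then separate. For pairwise targets, the randomized and lazy algorithms converge exponentially under $\rho<1$, the latter with a step size depending on $\Gamma$. The full parallel algorithm contracts under $\Gamma<1$. A uniform rate for the sequential algorithm needs $\Gamma=O(1/\log d)$.

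The results have limits. The converse in Corollary~\ref{cor:static} and the guarantee for the geometric update \eqref{eq:geo} are proved only for pairwise targets. The step size in Theorem~\ref{thm:lazy} and the constants in Theorem~\ref{thm:seq} are not optimized. The lower bound \eqref{eq:slow} uses distant initializations, and does not exclude a fast rate near $q^\star$. Finally, our condition covers targets outside the log-concave and Wasserstein theories, but we do not claim that it contains them. A single criterion that includes all three would be of interest.

\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Proofs related to applications}
\subsection*{Proof of Proposition \ref{prop:cond}}
We have $\tau_\star^2=\tau_\star+\gamma$ and $V=-\frac\gamma2(x_1^2-1/\tau_\star)(x_2^2-1/\tau_\star)$. Put $g=\gamma/\tau_\star^2=1-1/\tau_\star$. Describe $p_1$ and $q_2$ by their variances $v_1/\tau_\star$ and $v_2/\tau_\star$, where $v_j\in(0,\tau_\star)$. Then
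\[
\Delta_1(p_1,q_2)=-\frac g2(v_1-1)(v_2-1),\qquad J_j=\frac{(v_j-1)^2}{2v_j}.
\]
The proof of Lemma~\ref{lem:compare}(i) shows that $\GC=\gamma_{1,1/2}$. Hence
\[
\GC/2=\sup g\sqrt{v_1v_2}=g\tau_\star=\tau_\star-1.
\]
Suppose $\Delta_1(p_1,q_2)\ge J_1(p_1)>0$. Then $1/v_1-1$ has the sign of $v_2-1$, and its modulus is at most $g|v_2-1|$. So $v_1$ lies between $1$ and $1/(1-g+gv_2)$, the latter being the value for the CAVI update. It follows that
\[
\Delta_1(p_1,q_2)\le\frac{g^2v_2}{1-g+gv_2}J_2(q_2)\le\frac{(\tau_\star-1)^2}{1+\gamma}J_2(q_2).
\]
This bound is trivial if $J_1(p_1)=0$, and it holds with the blocks exchanged. That gives the upper bound on $\kp$. It is attained in the limit $v_2\uparrow\tau_\star$, with $q_1=q_1^\star$ and $p=Tq$. Lastly, $(\tau_\star-1)^2<\tau_\star(\tau_\star-1)=\gamma$. \qed

\subsection*{Proof of Proposition \ref{prop:potts}}
Let $\nu$ be uniform on $[N]$, and let $p^s=(1-s)\nu+s\delta_1$ for $0\le s<1$. Direct computation gives
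\begin{equation}\label{eq:ray}
J_j(p^s)=\Big(1-\frac1N\Big)s\log\frac{1+(N-1)s}{1-s},\qquad\|p^s-\nu\|^2=\Big(1-\frac1N\Big)s^2 .
\end{equation}
We claim that $\Phi(p)=J_j(p)-b_N\|p-\nu\|^2$ is nonnegative for every positive probability vector $p$. Up to a constant, $\Phi(p)=\sum_a\phi(p_a)$, where $\phi(x)=(x-1/N)\log x-b_Nx^2$. Since $\Phi\to\infty$ at the boundary of the simplex, it has an interior minimizer. At that point all the $\phi'(p_a)$ are equal.

The function $\phi''(x)=1/x+1/(Nx^2)-2b_N$ is strictly decreasing. So the coordinates of the minimizer take at most two values. If there are two, say $y<x$, then $\phi''(x)<0$ by Rolle's theorem. Only one coordinate can then equal $x$, since otherwise moving two such coordinates in opposite directions would lower $\Phi$. Up to relabelling, the minimizer is therefore some $p^s$. The claim follows from \eqref{eq:ray} and the definition of $b_N$.

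Now apply \eqref{eq:bilinear} with $z_j=\sqrt{b_N}\,(\delta_{x_j}-\nu)$ and $A_{jk}=(b/b_N)W_{jk}I$. This gives the bounds on $\rho$ and $\Gamma$.

If $W$ is nonnegative with unit row sums, then $\lambda_{\max}(W)=1$. For $q=(p^s)^{\otimes d}$ with $0<s<1$,
\[
\frac{S(q,q)}{J(q)}=bs\Big/\log\frac{1+(N-1)s}{1-s}.
\]
The supremum over $s$ is $b/b_N$, so $\rho=b/b_N$. The ratio tends to $0$ as $s\to1$. If $b>b_N$, it therefore equals $1$ at some $s\in(0,1)$. For this $s$ we have $p^s(a)\propto\exp\{b\,p^s(a)\}\propto T_jq(a)$, so $q$ is a second fixed point. \qed

\subsection*{Proof of Proposition \ref{prop:transport}}
Let $(X_j,Y_j)$, $j\in[d]$, be independent optimal couplings of $q_j^\star$ and $q_j$. Put $\delta_j=Y_j-X_j$ and $Z_j=X_j+U_j\delta_j$, where the $U_j$ are uniform on $[0,1]$, independent of each other and of the couplings. The fundamental theorem of calculus, applied in each of the two variables, gives
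\begin{align*}
\Delta_{jk}(q_j,q_k)&=\E\big[V_{jk}(Y_j,Y_k)-V_{jk}(Y_j,X_k)-V_{jk}(X_j,Y_k)+V_{jk}(X_j,X_k)\big]\\
&=\E\big[\delta_j'H_{jk}(Z)\delta_k\big].
\end{align*}
The diagonal blocks of $H$ vanish, so $c\ge0$. By \eqref{eq:pair},
\[
S(q,q)=\E[\delta'H(Z)\delta]\le c\sum_j\lambda_jW_2^2(q_j,q_j^\star)\le2c\,\KL{q}{q^\star}\le2c\,J(q).
\]
This proves $\rho\le2c$. \qed

\end{document}
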